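# When is the optimal model of an ergodic stochastic differential equation ergodic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under misspecification, Gaussian quasi-likelihood estimation and the associated Schwarz-type criteria target an "optimal" stochastic differential equation (SDE). We ask whether this equation inherits the ergodicity of the data. For diffusions we characterize the drifts that can be optimal. With three or more linear drift parameters, analytic models never guarantee ergodicity, except trivially. For affine drifts we give a necessary and sufficient condition on the scale. Every bounded non-constant scale violates it, whereas the optimal Pearson model is always ergodic, even when both coefficients are misspecified. For symmetric small jumps and a correct scale, the positive result persists with the exact noise-dependent threshold. We show that it breaks down under skewness, under scale misspecification with jumps, and in higher dimensions.

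## 1. Introduction

Let the data come from an ergodic solution of the scalar equation
$$dX_t=A(X_t)dt+C(X_{t-})dZ_t,\tag{1.1}$$
in which:

- $A$ and $C$ are Lipschitz, and $C>0$;
- $Z$ is a standardized Wiener or pure-jump Lévy process;
- the invariant law is denoted by $\pi_0$.

A statistician has a set $\mathcal C$ of scales and a linear space $\mathcal V$ of drifts, neither of which need contain the truth. From high-frequency data over a long period, the stepwise Gaussian quasi-likelihood method estimates the maximizers $c^\star\in\mathcal C$ and $a^\star\in\mathcal V$ of
$$\mathbb G_1(c)=-\int\Big(\log c^2+\frac{C^2}{c^2}\Big)d\pi_0,\qquad \mathbb G_2(a)=-\int\frac{(A-a)^2}{(c^\star)^2}\,d\pi_0 .$$
Eguchi and Uehara [9] use these two functionals to define the target of their quasi-Bayesian information criterion (QBIC). We call
$$dY_t=a^\star(Y_t)dt+c^\star(Y_{t-})dZ_t\tag{1.2}$$
the *optimal model*. Our aim is to decide when (1.2) is ergodic.

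Both functionals integrate against the true invariant law, so neither visibly penalizes an unstable candidate. Yet a selected model is often used for simulation or long-range prediction. Tauchen [19] stresses that the stability of a fitted auxiliary model must be checked in simulation-based estimation.

Estimation of the optimal values is treated in [17], [20] and [21]. Later work on Schwarz-type criteria has modified the penalty for Lévy noise [7] and robustified the quasi-likelihood [8]. These papers concern convergence to a target, and we know of no study of the dynamics of (1.2) for a state-dependent scale. The closest result is the classical theorem that the Yule–Walker autoregression of a non-degenerate stationary sequence is stable, whatever its order [3, 22]. Its direct analogue here is the case of constant scale and affine drift. On the negative side, least squares models with exogenous inputs can be unstable [18], and score matching [14] can return an improper density [11].

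For Wiener noise, we show that the Yule–Walker property holds for at most two drift parameters, apart from degenerate cases. For affine drifts we determine the scales that have it. They include the Pearson scales $c^2=\gamma_0+\gamma_1x+\gamma_2x^2$ (see [12]). Here the optimal drift can point outwards, so that ergodicity is induced by the volatility, as in [5]. Nevertheless its slope always lies below $\gamma_2^\star/2$, which is exactly the ergodicity threshold. The same exact agreement occurs for symmetric jumps, although the threshold then depends on the whole Lévy measure.

Section 2 fixes the setting. Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Notations and Assumptions

We use the following conventions.

- $\pi(f)=\int f\,d\pi$ and $\langle x\rangle=1+|x|$. The symbol $\lesssim$ means inequality up to a constant factor, and $\asymp$ means this in both directions.
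- $L(c)$ is the Lipschitz constant of $c$.
- $\mathrm{Aff}$ is the space of functions $\alpha_0+\alpha_1x$, and $\alpha_1$ is called the slope.
- $\mathcal M(a,c)$ is the equation $dY_t=a(Y_t)dt+c(Y_{t-})dZ_t$. Its generator is $\mathcal Af=af'+J_cf$, where $J_cf=c^2f''/2$ for Wiener noise and otherwise
$$J_cf(x)=\int\{f(x+c(x)z)-f(x)-c(x)zf'(x)\}\,\nu(dz).$$
- An equation is *stable* if its transition laws $\{P_t(x,\cdot)\}_{t\ge0}$ are tight for each $x$. It is *ergodic* if they converge weakly to a law independent of $x$. It is *transient* if $P_x(|Y_t|\to\infty)>0$ for some $x$.
- $Z$ has *small jumps for $c$* if it is pure-jump, $\nu$ has bounded support, and $L(c)|z|\le1/2$ on that support.

**Assumption 2.1.** $Z$ is a standard Wiener process, or a centered pure-jump Lévy process with Lévy measure $\nu$, unit variance and all moments finite.

**Assumption 2.2.** $\mathcal V$ is a finite-dimensional linear space of Lipschitz $C^1$ functions. Each $c\in\mathcal C$ is a positive Lipschitz $C^2$ function, with $1/c\lesssim\langle x\rangle^{r}$ for some $r=r(c)\ge-1$. The limits $\ell_\pm=\lim_{x\to\pm\infty}c(x)/|x|$ exist.

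**Assumption 2.3.** Equation (1.1) is ergodic, a maximizer $c^\star$ exists, and $\pi_0$ has a finite moment of some order greater than $4(1+r(c^\star))$.

These assumptions are in force throughout, and a *true model* is an equation (1.1) satisfying them. In [9] all moments are assumed finite. We ask for less in order to include scales of linear growth, for which $r=-1$.

**Definition 2.4.** The pair $(\mathcal C,\mathcal V)$ is *safe* for $Z$ if every true model driven by $Z$ has only ergodic optimal models. A drift $a\in\mathcal V$ is *attainable for $c$* if it is optimal for some true model with $C=c^\star=c$.

**Remark 2.5.** Assumption 2.4 of [9] places the optimal value in the interior of a bounded convex domain. Since $\mathbb G_2$ is concave, it then maximizes over all of $\mathcal V$. Restricting the domain to ergodic candidates therefore does not avoid our question: if (1.2) is not ergodic, the constrained maximizer lies on the boundary.

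We close this section with the ergodicity criteria that we need. For Wiener noise, define the speed density
$$m_a(x)=c(x)^{-2}\exp\Big(\int_0^x\frac{2a}{c^2}\Big)$$
and put $\tau(u)=u^2/2$. For pure-jump noise put $\tau(u)=\int(uz-\log|1+uz|)\,\nu(dz)\in(-\infty,\infty]$. The *critical slope* is
$$\alpha_{\rm cr}(c)=\min\{\tau(\ell_+),\tau(-\ell_-)\}.$$
Thresholds of this kind are familiar for autoregressions with ARCH errors [2, 4].

**Lemma 2.6.** *Let $a$ and $c>0$ be Lipschitz.*

1. *For Wiener noise, ergodicity of $\mathcal M(a,c)$, its stability, and $\int m_a<\infty$ are equivalent. The invariant density is then proportional to $m_a$.*
2. *Let $a\in\mathrm{Aff}$, and let $\ell_\pm$ exist. If $\alpha_1<\alpha_{\rm cr}(c)$, then $\mathcal M(a,c)$ is stable. If $\alpha_1>\alpha_{\rm cr}(c)$, and $Z$ is Wiener or has small jumps for $c$, then it is transient.*
3. *Let $Z$ have small jumps for $c$, with $\nu$ charging both half-lines. If $\mathcal M(a,c)$ is stable, or has an invariant law with full support, then it is ergodic.*

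## 3. Main results

In Theorems 3.1–3.4 the noise is Wiener. The first result describes all optimal drifts when the scale is correct.

**Theorem 3.1.** *A drift $a\in\mathcal V$ is attainable for $c$ if and only if there is no $v\in\mathcal V$ for which $v\,m_a$ is monotone and non-constant. The true drift can be chosen linear with negative slope outside a compact set.*

In contrast with autoregressions, this leaves no room for models of higher order.

**Theorem 3.2.** *Suppose that $\dim\mathcal V\ge3$ and that no nonzero element of $\mathcal V$ vanishes on an interval. Then, for each $c$, every $a\in\mathcal V$ is the midpoint of two attainable drifts. Consequently $(\mathcal C,\mathcal V)$ is safe only if $\mathcal M(a,c)$ is ergodic for all $a\in\mathcal V$ and $c\in\mathcal C$. In particular, it is not safe if $\mathcal C$ contains a bounded function or $\mathcal V$ contains the function $x$.*

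For affine drifts the answer is explicit. Put $\ell=\min(\ell_+,\ell_-)$ and
$$\Psi(x,y)=\frac{(c^2)'(y)-(c^2)'(x)}{y-x}-\Big(\frac{c(x)+c(y)}{y-x}\Big)^2,\qquad \Lambda(c)=\frac12\sup_{x<y}\Psi(x,y).$$

**Theorem 3.3.** *Let $\mathcal V=\mathrm{Aff}$. The supremum of the attainable slopes is $\Lambda(c)\le L(c)^2/2$, and it is not attained. If*
$$\Lambda(c)\le\ell^2/2,\tag{S}$$
*then $\mathcal M(a,c)$ is ergodic for every attainable $a$. Otherwise it is transient for some attainable $a$.*

*Condition (S) holds when $L(c)=\ell$. Conversely, (S) implies $\ell_+=\ell_-$, and it implies $L(c)=\ell$ if $c(x)-\ell|x|$ is bounded below.*

Thus a scale of sublinear growth satisfies (S) only if it is constant. A convex scale satisfies (S) exactly when $\ell_+=\ell_-$.

We now allow the scale to be wrong as well. Call $\mathcal C$ *invariant* if $c\in\mathcal C$ implies $\kappa c(\lambda\,\cdot+\mu)\in\mathcal C$ for all $\kappa,\lambda>0$ and $\mu\in\mathbb R$. The *Pearson family* consists of the square roots of the strictly positive polynomials $\gamma_0+\gamma_1x+\gamma_2x^2$.

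**Theorem 3.4.** *Let $\mathcal C$ be invariant and $\mathcal V=\mathrm{Aff}$. For every true model, $a^\star$ is attainable for $c^\star$, and*
$$2\alpha_1^\star=\pi_0\big((c^{\star\prime})^2\big)-\pi_0\Big(\Big(\frac{2a^\star}{c^\star}-c^{\star\prime}\Big)^2\Big).\tag{3.1}$$
*The pair $(\mathcal C,\mathrm{Aff})$ is safe if and only if every $c\in\mathcal C$ satisfies (S). In particular, as the true model varies, the optimal Pearson models are exactly the ergodic ones, namely those with $\alpha_1<\gamma_2/2$.*

For a correct model, (3.1) is the classical formula showing that a scalar ergodic diffusion has a negative Lyapunov exponent [1]. The first estimation step makes it survive misspecification of both coefficients.

Next let $Z$ be pure-jump. If $\nu$ is symmetric and $\ell_\pm=L$, then
$$\alpha_{\rm cr}(c)=-\frac12\int\log|1-L^2z^2|\,\nu(dz).$$

**Theorem 3.5.** *Let $\nu$ be symmetric.*

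1. *Let $\mathcal V=\mathrm{Aff}$. Suppose that $L=L(c)>0$, that $c(x)>L|x-x_0|$ for some $x_0$ and all $x$, and that $Z$ has small jumps for $c$. Then $a$ is attainable if and only if $\alpha_1<\alpha_{\rm cr}(c)$, and in that case $\mathcal M(a,c)$ is ergodic.*
2. *Let $\mathcal V=\{\alpha_1x\}$ and $c=L\sqrt{b^2+x^2}$ with $L,b>0$. With no restriction on the jump sizes, every attainable slope is less than $\alpha_{\rm cr}(c)$, and the optimal model is stable.*

Part 1 covers every non-constant Pearson scale. We do not claim that the bound $1/2$ on the jumps is optimal, nor that the invariant law in part 2 is unique. The next result shows that neither symmetry nor correctness of the scale can be dropped.

**Theorem 3.6.** *Let $\mathcal V=\mathrm{Aff}$.*

1. *If $c^\star$ is constant, the optimal model is ergodic for every noise. For every non-constant $c$, there are a compensated compound Poisson noise with bounded jumps and an attainable $a$ such that $\mathcal M(a,c)$ is transient.*
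2. *For every symmetric compound Poisson noise with bounded jumps, some true model has a transient optimal Pearson model.*

Finally we leave the scalar setting. Let $Z$ be a Wiener process in $\mathbb R^d$, and let $C=c$ be a smooth Lipschitz matrix function with $S=cc^\top$ uniformly positive definite. The optimal affine drift $b^\star+B^\star x$ minimizes $\pi_0((A-a)^\top S^{-1}(A-a))$. For constant $S$, the usual Lyapunov equation shows that all eigenvalues of $B^\star$ have negative real part.

**Theorem 3.7.** *Let $d\ge2$ and let $S$ be non-constant. For every $K$ there is an ergodic true model, with smooth drift that is affine outside a compact set, for which $B^\star$ has an eigenvalue of real part greater than $K$. The optimal model can be made transient if $c$ is bounded, or if $S^{-1}$ is not the Hessian of a function.*

The last case includes $S=(1+|x|^2)I$, so the Pearson result is special to one dimension. We leave transience open when $c$ is unbounded and $S^{-1}$ is a Hessian.

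## 4. Examples

### 4.1. Diffusion models

**QBIC can select a transient model.** Consider Wiener noise and the following candidates from [9, Section 4.2]: the scales $\gamma$ and $\gamma/(1+x^2)$, and the affine, linear and constant drifts. Let $C=1/(1+x^2)$. For the law $\frac56\delta_1+\frac16\delta_3$, the normal equations (5.1) below have the solution
$$a(x)=0.077x-0.252 .$$
Lemma 5.2 gives true models whose optimal affine drift is arbitrarily close to this one. Their drifts are smooth and equal $-Nx$ outside a compact set, so they are exponentially ergodic with all moments finite.

The second scale and the affine drift have strictly larger values of $\mathbb G_1$ and $\mathbb G_2$ than their competitors. If the parameter domains contain the optimal values, the strictly separated case of [9, Theorem 3.2] applies and the estimators are consistent. Hence, with probability tending to one, QBIC returns a transient equation.

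**A smaller scale family can be less safe.** Let $A=x/4$, $C^2=\varepsilon^2+x^2$ and $\mathcal C=\{\gamma\sqrt{1+x^2}:\gamma>0\}$. Every member of $\mathcal C$ satisfies (S), but $\mathcal C$ is not invariant. The law $\pi_0$ is that of $\varepsilon\xi$ for a fixed variable $\xi$. Hence
$$(\gamma^\star)^2=\pi_0\Big(\frac{\varepsilon^2+x^2}{1+x^2}\Big)\to0\qquad(\varepsilon\to0).$$
Since $a^\star=A$, the optimal model is transient for small $\varepsilon$.

**The non-vanishing hypothesis of Theorem 3.2 is needed.** Let $\mathcal C=\{1\}$. Let $\phi\not\equiv0$ be nondecreasing, $C^1$, Lipschitz, and zero on $(-\infty,1]$. Let $\mathcal V$ be spanned by $\phi(x)$, $-\phi(-x)$ and any number of functions supported in $[-1,1]$. By (5.1), the optimal coefficient of $\phi$ is $-\pi_0(C^2\phi')/(2\pi_0(\phi^2))<0$. The coefficient of $-\phi(-x)$ is negative for the same reason, so this pair is safe.

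### 4.2. Lévy driven models

Let $C=c=\sqrt{1+x^2}$. For Wiener noise, the attainable affine slopes fill $(-\infty,1/2)$. For $\nu=2(\delta_{1/2}+\delta_{-1/2})$ they fill $(-\infty,2\log\frac43)$, with endpoint about $0.575$. For $\nu=\frac18(\delta_2+\delta_{-2})$ and linear drifts, all attainable slopes lie below the negative number $-\frac18\log3$. Theorem 3.5(2) also covers the symmetric normal inverse Gaussian noise used in [9].

## 5. Appendix

**Proof of Lemma 2.6.** (1) A regular diffusion has an invariant law exactly when it is recurrent with finite speed measure. It is then ergodic, with the normalized speed measure as limit [15, Chapter 23]. A stable Feller process has an invariant law by the Krylov–Bogoliubov theorem.

It remains to see that $\int m_a<\infty$ implies recurrence. The scale density is $s'=1/(c^2m_a)$, and $\sqrt{m_as'}=1/c$ is not integrable at either infinity. By the Cauchy–Schwarz inequality, neither is $s'$.

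(2) Let $V_p=(1+x^2)^{p/2}$ with $0<p<1$. As $x\to\pm\infty$, dominated convergence shows that $\mathcal AV_p/V_p$ tends to
$$\psi_u(p)=p\alpha_1+\int(|1+uz|^p-1-puz)\,\nu(dz),\qquad u=\pm\ell_\pm .$$
For Wiener noise the integral is replaced by $p(p-1)u^2/2$. By monotone convergence, $\psi_u(p)/p\to\alpha_1-\tau(u)$ as $p\downarrow0$. If $\alpha_1<\alpha_{\rm cr}$, we obtain $\mathcal AV_p\le K-\varepsilon V_p$ for small $p$. Thus $\sup_tE_xV_p(Y_t)<\infty$. This proves stability, and shows that any limit law has a finite $p$-th moment.

For Wiener noise or small jumps, the same limits hold for negative $p$. Suppose that $\alpha_1>\tau(\ell_+)$; the other side is symmetric. Take a bounded, positive, nonincreasing $C^2$ function $U$ equal to $x^{-p}$ on $[1,\infty)$. For small $p>0$ and large $R$, we have $\mathcal AU\le-\varepsilon U$ on $[R,\infty)$. If $\sigma$ is the exit time from this half-line, then $e^{\varepsilon(t\wedge\sigma)}U(Y_{t\wedge\sigma})$ is a supermartingale. For $x>R$ it follows that $P_x(\sigma<\infty)\le U(x)/U(R)<1$, and that $Y_t\to\infty$ on $\{\sigma=\infty\}$.

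(3) We use the order-reversal argument for monotone processes (see [16]). The difference of two solutions with the same noise is a multiple of a stochastic exponential whose driver has jumps of size at most $1/2$. So order is preserved. For an invariant law $\pi$, this gives
$$\pi([x,\infty))\,P_t(x,[R,\infty))\le\pi([R,\infty)),$$
and similarly on the left. Full support therefore implies stability.

Next, $P_x(Y_1>0)>0$ for each $x$. Choose $z_0>0$ with $\nu([z_0,\infty))>0$, and let $\tilde Y$ solve the equation with the jumps in $[z_0,\infty)$ removed. Condition on exactly $k$ such jumps in $[0,1]$, all after time $1-\varepsilon$. As $\varepsilon\to0$, $Y_1$ converges in law to the image of $\tilde Y_1$ under $k$ maps $y\mapsto y+c(y)z_i$ with $z_i\ge z_0$. This image tends to $+\infty$ with $k$, which proves the claim. Likewise $P_x(Y_1<0)>0$.

Run independent copies $Y,Y'$ from $x,y$. By tightness, almost surely the pair lies in some square $[-R,R]^2$ at infinitely many integer times. From that square, the probability that $Y>Y'$ one time unit later is at least $P_{-R}(Y_1>0)P_R(Y_1<0)>0$. By the conditional Borel–Cantelli lemma this eventually happens, and from then on we use a common noise.

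Hence $\liminf_t\{P_tF(x)-P_tF(y)\}\ge0$ for bounded increasing $F$. Exchanging $x$ and $y$ shows that the difference tends to zero. Integrating $y$ against an invariant law gives ergodicity. ∎

The remaining proofs rest on two lemmas. The first eliminates $A$ by the stationarity identity, as in [13], [5] and [14]. The second lets us prescribe $\pi_0$.

**Lemma 5.1.** *Write $c=c^\star$, and let $f_v$ be a primitive of $v/c^2$. Suppose that $Z$ is Wiener, or $Z$ has small jumps for $C$, or $c$ is constant, or $c\asymp\langle x\rangle$. Then $a\in\mathcal V$ is optimal if and only if*
$$\pi_0(af_v'+J_Cf_v)=0\qquad\text{for all }v\in\mathcal V.\tag{5.1}$$

*Proof.* Optimality means $\pi_0((A-a)f_v')=0$ for all $v$. So it suffices to prove $\pi_0(Af'+J_Cf)=0$ for $f=f_v$.

We have $|f'|\lesssim\langle x\rangle^{1+2r}$ and $|f''|\lesssim\langle x\rangle^{1+3r}$. In the first three cases, both the drift and the density of the predictable quadratic variation in Itô's formula for $f(X)$ are $O(\langle X\rangle^{4+4r})$. In the last case $|f|\lesssim\log(2+|x|)$, and both are $O(\log^2(2+|X|))$.

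Thus, for stationary $X$, the variable $f(X_1)-f(X_0)$ is integrable with mean $\pi_0(Af'+J_Cf)$. Truncating $f$ and using dominated convergence shows that this mean is zero. ∎

**Lemma 5.2.** *Let $C$ be a scale as in Assumption 2.2. Let $Z$ be Wiener, or have small jumps for $C$ with $\nu$ finite and charging both half-lines. There is a positive density $\rho$, with finite moments up to any prescribed order, such that each member of the convex set*
$$\mathcal P=\{\varepsilon\rho+(1-\varepsilon)\varphi:\ 0<\varepsilon\le1,\ \varphi\in C_c^\infty\text{ a density}\}$$
*is the invariant density of an ergodic equation $\mathcal M(A,C)$ with $A$ Lipschitz.*

*Proof.* For Wiener noise take $\rho\propto C^{-2}\exp(-2N\int_0^xy\,C(y)^{-2}dy)$ with $N$ large. Since $C\lesssim\langle x\rangle$, it has the required moments. For $\pi\in\mathcal P$ put $A=(C^2\pi)'/(2\pi)$. This function is $C^1$ and equals $-Nx$ outside a compact set. Its speed density is proportional to $\pi$.

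For jumps take $\rho\propto(1+x^2)^{-N}$. The maps $\theta_z(x)=x+C(x)z$ have derivatives in $[1/2,3/2]$. With $\Pi$ the distribution function of $\pi\in\mathcal P$, put
$$A=\Phi/\pi,\qquad\Phi(x)=\int\{\Pi(\theta_z^{-1}x)-\Pi(x)+zC(x)\pi(x)\}\,\nu(dz).$$
Since $\langle\theta_z^{-1}x\rangle\asymp\langle x\rangle$ and $|\pi'|\lesssim\pi/\langle x\rangle$, we have $|\Phi|\lesssim\langle x\rangle\pi$ and $|\Phi'|\lesssim\pi$. So $A$ is Lipschitz.

Integration by parts gives $\pi(Af'+J_Cf)=0$ for $f\in C_c^\infty$. By Echeverría's theorem [10, Theorem 4.9.17], this identity yields a stationary solution of the martingale problem with marginal $\pi$. The problem is well posed, so $\pi$ is invariant. Lemma 2.6(3) gives ergodicity. ∎

We record a consequence for $\mathcal V=\mathrm{Aff}$ and $C=c$. System (5.1) is linear in $a$, and its Gram matrix is invertible unless the law is a point mass. Every compactly supported law can be approximated from $\mathcal P$, with convergence of the coefficients of the system. Hence, for the noises of Lemma 5.2:

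**(P)** *The solution of (5.1) for any non-degenerate compactly supported law is a limit of attainable drifts.*

**Proof of Theorem 3.1.** Put $g=m_a'/m_a=2a/c^2-2c'/c$ and $Dv=v'+gv=(vm_a)'/m_a$. For $C=c$, system (5.1) reads
$$\pi_0(Dv)=0\qquad(v\in\mathcal V).\tag{5.2}$$
Since $\pi_0$ has full support, this excludes a nonzero $Dv$ of constant sign. That proves necessity.

Conversely, suppose that every nonzero function in $D\mathcal V$ takes both signs. If $D\mathcal V=\{0\}$, any $\pi\in\mathcal P$ solves (5.2). Otherwise let $w=(w_1,\dots,w_k)$ be a basis of $D\mathcal V$. The set $\{\pi(w):\pi\in\mathcal P\}\subset\mathbb R^k$ is convex, and its closure contains every point $w(x)$. If it missed the origin, separation would give $\lambda\ne0$ with $\lambda\cdot w(x)\ge0$ for all $x$, a contradiction. So some $\pi\in\mathcal P$ solves (5.2), and Lemma 5.2 supplies the true model. ∎

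**Proof of Theorem 3.2.** Choose $x_1<x_2<x_3$ at which the evaluation functionals on $\mathcal V$ are independent. Take $w\in\mathcal V$ with values $1,-1,1$ there. With $W=\int_0^x2w/c^2$ we have $m_{a+kw}=m_ae^{kW}$. Since $W'(x_1)>0>W'(x_2)$, there is an interval $I\subset(x_1,x_2)$ on which $W>\max(W(x_1),W(x_2))$.

Suppose that $a+kw$ is not attainable along a sequence $k\to\infty$. Theorem 3.1 gives $v_k$ in the unit sphere of $\mathcal V$ with $v_km_ae^{kW}$ monotone. Then, for $x\in I$,
$$|v_k(x)|\,m_a(x)\le\max_{i=1,2}|v_k(x_i)|\,m_a(x_i)\,e^{k(W(x_i)-W(x))}\to0 .$$
A limit point of $(v_k)$ is nonzero and vanishes on $I$, a contradiction. So $a+kw$ is attainable for all large $k$. The same argument on $[x_2,x_3]$ applies to $a-kw$.

Now $m_a=(m_{a+kw}\,m_{a-kw})^{1/2}$. If both attainable drifts give ergodic equations, the Cauchy–Schwarz inequality shows that $a$ does too. Moreover, $C=c\in\mathcal C$ forces $c^\star=c$, because the integrand of $\mathbb G_1$ is then optimized pointwise. This proves the second assertion. Finally, $\mathcal M(0,c)$ is not ergodic for bounded $c$, and $\mathcal M(kx,c)$ is transient for large $k$. ∎

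**Proof of Theorem 3.3.** Let $a$ be attainable. By (5.2), $\pi_0(g)=0$ and $\pi_0(xg)=-1$. So $g$ takes both signs, and $\pi_0(g_+)=\pi_0(g_-)>0$. On the open set $O=\{(x,y):g(x)>0>g(y)\}$ define
$$K(x,y)=g(x)|g(y)|(y-x)-g(x)-|g(y)| .$$
The two equations give
$$\iint_OK\,d\pi_0\,d\pi_0=\pi_0(g_+)\{1-\pi_0(g\ne0)\}\ge0 .$$
For fixed $y$, $K$ is negative when $x$ is near a boundary point of $\{g>0\}$. As $\pi_0$ has full support, $K$ must be positive at some $(x,y)\in O$. There
$$\Delta:=y-x>\frac1{g(x)}+\frac1{|g(y)|}.$$
The Cauchy–Schwarz inequality now yields
$$c(x)^2g(x)+c(y)^2|g(y)|>(c(x)+c(y))^2/\Delta .\tag{5.3}$$
Subtracting the identity $2a=c^2g+(c^2)'$ at the two points gives $2\alpha_1<\Psi(x,y)$.

Conversely, fix $x<y$ and put $s=c(x)+c(y)$. Give the two points the masses $c(x)/s$ and $c(y)/s$. The affine $a$ determined by
$$g(x)=\frac{s}{\Delta\,c(x)},\qquad g(y)=-\frac{s}{\Delta\,c(y)}$$
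solves (5.2) for this law. It gives equality in (5.3), so its slope is $\Psi(x,y)/2$. By (P), the supremum of the attainable slopes is $\Lambda(c)$. Also
$$\Psi\le2L(c)\,s/\Delta-(s/\Delta)^2\le L(c)^2 .$$
The dichotomy now follows from Lemma 2.6, and $L(c)=\ell$ implies (S).

Assume (S). Fix $x$ and put $F(\Delta)=c(x+\Delta)^2/\Delta$. As $\Delta\to\infty$,
$$F'(\Delta)=\Psi(x,x+\Delta)+\frac{2c(x)}\Delta\{c'(x)+\ell_++o(1)\}.$$
Since $\Psi\le\ell^2$ and $F(\Delta)/\Delta\to\ell_+^2$, we get $\ell_+=\ell$. If $c'(x)<-\ell$, integration gives $F(\Delta)-\ell^2\Delta\to-\infty$. This is impossible when $c-\ell|\cdot|$ is bounded below. Reflection gives $\ell_-=\ell$ and, under the same hypothesis, $c'\le\ell$. ∎

**Proof of Theorem 3.4.** Write $c=c^\star$ and let $v\in\mathrm{Aff}$. For small $|\varepsilon|$, invariance shows that
$$c_\varepsilon(x)=(1+\varepsilon v')^{-1/2}\,c(x+\varepsilon v(x))$$
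belongs to $\mathcal C$. Moreover,
$$\partial_\varepsilon\log c_\varepsilon^2\big|_{\varepsilon=0}=2vc'/c-v'=-c^2f_v'' .$$
The $\varepsilon$-derivative of the integrand of $\mathbb G_1(c_\varepsilon)$ is $O(\langle x\rangle^{3+3r})$, uniformly for small $\varepsilon$. We may therefore differentiate under the integral, and optimality of $c$ gives
$$\pi_0\big((C^2-c^2)f_v''\big)=0 .$$
Thus $J_C$ can be replaced by $J_c$ in (5.1), and (5.2) holds for $(a^\star,c^\star)$. Since $\pi_0$ has full support, Theorem 3.1 shows that $a^\star$ is attainable for $c^\star$. Taking $v=a^\star$ in (5.2) gives (3.1). The criterion for safety follows from Theorem 3.3.

The Pearson family is invariant, and its members have $L(c)=\ell=\sqrt{\gamma_2}$. Hence $\alpha_1^\star<\gamma_2^\star/2$. For $\gamma_2>0$ we have $m_a\asymp\langle x\rangle^{2\alpha_1/\gamma_2-2}$, and $\gamma_2=0$ is the Ornstein–Uhlenbeck case. So the ergodic members are those with $\alpha_1<\gamma_2/2$. Each of them satisfies Assumption 2.3 and is its own optimal model. ∎

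**Proof of Theorem 3.5.** The variance of $Z$ plays no role here. We replace $(c,Z)$ by $(c/L,LZ)$ and assume $L=1$. For any candidate $a$ with $\alpha_1\ge\alpha_{\rm cr}$, we shall find $v\in\mathcal V$ with $af_v'+J_cf_v>0$ everywhere. This contradicts (5.1).

(1) Translate so that $x_0=0$. On $(0,1/2)$ put
$$\mu(ds)=\nu((s,\infty))\,ds,\qquad\omega(s)=\frac{2s}{(1-s^2)^2}.$$
By Fubini's theorem, $\alpha_{\rm cr}=\int(1-s^2)\omega\,d\mu$. Let $\delta=\int(1+s^2)\omega\,d\mu>0$. Write $\alpha_1=\alpha_{\rm cr}+e$ with $e\ge0$, and choose
$$v(x)=x+q,\qquad q=\alpha_0/(\delta+e).$$

Fix $x$, and put $t=x/c(x)\in(-1,1)$ and $u=v(x)/c(x)$. Since $a=\alpha_{\rm cr}x+\delta q+ev$,
$$af_v'=eu^2+\int\{(1+s^2)u^2-2s^2tu\}\,\omega\,d\mu .$$
By the symmetry of $\nu$, we have $J_cf_v(x)=\int H\,d\mu$, where
$$H(s)=\frac{u+s}{k_+^2}-\frac{u-s}{k_-^2},\qquad k_\pm=\frac{c(x\pm sc(x))}{c(x)}\in[1-s,1+s].$$
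It therefore suffices to prove, for $0<s<1/2$, that
$$B:=(1+s^2)u^2-2s^2tu+H/\omega>0 .$$
This expression is unchanged under $(t,u,k_+,k_-)\mapsto(-t,-u,k_-,k_+)$, so we may assume $u\ge0$.

If $u\ge s$, then
$$H\ge\frac{u+s}{(1+s)^2}-\frac{u-s}{(1-s)^2}=\omega\,(1+s^2-2u),$$
and hence
$$B\ge(1+s^2)(u-1)^2+2s^2u(1-t)>0 .$$
If $0\le u<s$, then $H\ge2s/(1+s)^2=\omega\,(1-s)^2$, and hence
$$B\ge u^2-2s^2u+(1-s)^2\ge(1-s)^2-s^4>0 .$$

So attainable slopes are below $\alpha_{\rm cr}$. For any such slope, Lemma 2.6 and its proof show that $\mathcal M(a,c)$ is ergodic with a finite moment of positive order. It is then a true model with optimal drift $a$.

(2) If $\alpha_{\rm cr}=\infty$, the bound on the slope is trivial. Otherwise take $v=x$, so that $f_v=\log c$. With $t=x/c(x)$ we have $c(x+c(x)z)^2=c(x)^2(1+2tz+z^2)$. Symmetry of $\nu$ and concavity of the logarithm give
$$\begin{aligned}af_v'+J_cf_v&=\alpha_1t^2+\frac14\int\log\{(1-t^2)(1+z^2)^2+t^2(1-z^2)^2\}\,\nu(dz)\\&\ge(\alpha_1-\alpha_{\rm cr})t^2+\frac{1-t^2}2\int\log(1+z^2)\,\nu(dz)>0 .\end{aligned}$$
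Stability follows from Lemma 2.6(2). ∎

**Proof of Theorem 3.6.** (1) For constant $c^\star$, take $v=x-\pi_0(x)$ in (5.1). This gives $\alpha_1^\star=-\pi_0(C^2)/(2\operatorname{Var}\pi_0)<0$, so (1.2) is an ergodic Ornstein–Uhlenbeck equation.

Let $c$ be non-constant. By (P) and Lemma 2.6(2), it suffices to find a noise as in Lemma 5.2 and a two-point law for which the solution of (5.1) has slope above $\alpha_{\rm cr}$. Put $\nu_\eta=(\delta_\eta+\delta_{-\eta})/(2\eta^2)$.

Suppose first that $\ell_+=\ell_-=0$, so that $\alpha_{\rm cr}=0$. Theorem 3.3 and its proof give a two-point law with positive slope for Wiener noise. Under $\nu_\eta$ we have $J_cf_v\to c^2f_v''/2$ pointwise as $\eta\to0$. So the slope stays positive for small $\eta$.

Otherwise fix a small $\eta$. Use $\nu_\eta$ if $\ell_+\ne\ell_-$, and $(\delta_\eta+2\delta_{-\eta})/(3\eta^2)$ if $\ell_+=\ell_->0$. In both cases $\tau(\ell_+)\ne\tau(-\ell_-)$. After a reflection, we may assume $\tau(\ell_+)>\alpha_{\rm cr}\ge0$, and then $\ell_+>0$.

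Take the law of $R\xi$, where $\xi$ has two positive values, and write $a=R\beta+\alpha_1x$. As $R\to\infty$, we have $c(Ry)/R\to\ell_+y$ locally uniformly on $(0,\infty)$. Equations (5.1) for $v=x$ and $v=R$, multiplied by $\ell_+^2$, therefore converge to
$$\alpha_1+\beta E\xi^{-1}=\tau(\ell_+),\qquad(\alpha_1-\kappa)E\xi^{-1}+\beta E\xi^{-2}=0,$$
where $\kappa=\int\{(1+\ell_+z)^{-1}-1+\ell_+z\}\,\nu(dz)$. This system is nonsingular, with solution
$$\alpha_1=\frac{\tau(\ell_+)-\kappa\vartheta}{1-\vartheta},\qquad\vartheta=\frac{(E\xi^{-1})^2}{E\xi^{-2}}.$$
We can make $\vartheta$ arbitrarily small by the choice of $\xi$. Then $\alpha_1>\alpha_{\rm cr}$ for large $R$.

(2) For $R\ge1$ put
$$c_0=L\sqrt{1+x^2},\qquad C_R=c_0\sqrt{1+\tfrac12\tanh(x/R)} .$$
Then $L(C_R)\le2L$. Fix $L>0$ with $2L|z|\le1/2$ on the support of $\nu$. Let $\xi$ have an even smooth density $\varphi$ with compact support in $\mathbb R\setminus\{0\}$. Lemma 5.2 gives an ergodic model with scale $C_R$ and invariant density
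$$\pi_R=\varepsilon\rho+(1-\varepsilon)R^{-1}\varphi(\cdot/R),\qquad\rho\propto(1+x^2)^{-N}.$$
Put $\sigma^2=L^2(1+\frac12\tanh\xi)$, so that $E\sigma^2=L^2$. Since $\tau(u)$ is strictly convex in $u^2$ on $|u|\le2L$,
$$\bar\tau:=E\tau(\sigma)>\tau(L).\tag{5.4}$$

We first identify the optimal scale as $R\to\infty$ with $\varepsilon\in(0,1)$ fixed. Let $\chi(y)=y-\log y-1\ge0$. Maximizing $\mathbb G_1$ amounts to minimizing $\pi_R(\chi(C_R^2/Q))$ over $Q=c^2$.

Extend this functional to the closed cone of nonnegative polynomials of degree at most two. It is infinite if $Q$ has a real zero. By Fatou's lemma it is lower semicontinuous, and its $\rho$-part tends to infinity with the coefficients of $Q$, uniformly in $R$. Its value at $c_0^2$ tends to $(1-\varepsilon)E\chi(\sigma^2/L^2)$. Hence strictly positive minimizers $Q_R$ exist and remain bounded.

For a limit point $Q$, with coefficient $\gamma_2$ of $x^2$, Fatou's lemma gives
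$$\varepsilon\rho\big(\chi(c_0^2/Q)\big)+(1-\varepsilon)E\chi(\sigma^2/\gamma_2)\le(1-\varepsilon)E\chi(\sigma^2/L^2).$$
The expectation on the left is smallest at $\gamma_2=L^2$. So the first term vanishes, and $Q_R\to c_0^2$.

Now let $R\to\infty$ in (5.1), using dominated convergence and parity. The equation for $v=1$ tends to $\varepsilon\alpha_0\rho(c_0^{-2})=0$. The equation for $v=x$, multiplied by $L^2$, tends to
$$\varepsilon\rho\Big(\frac{\alpha_1x^2}{1+x^2}+J_{c_0}\log c_0\Big)+(1-\varepsilon)(\alpha_1-\bar\tau)=0 .$$
This system is nonsingular, and its slope tends to $\bar\tau$ as $\varepsilon\to0$. Meanwhile $\alpha_{\rm cr}(\sqrt{Q_R})\to\tau(L)$. Choose $\varepsilon$ small and then $R$ large. By (5.4) and Lemma 2.6(2), the optimal model is transient. ∎

**Proof of Theorem 3.7.** Put $G=S^{-1}$. Let $\mathcal V$ be the space of affine vector fields, and let $\mathcal V_0$ consist of those $v$ for which $Gv$ is a gradient. Fix a point $x_0$. After an affine change of coordinates, $x_0=0$ and $G(0)=I$. Differentiation at $0$ shows that $\mathcal N=\{B:Bx\in\mathcal V_0\}$ consists of symmetric matrices.

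For large $N$, the elliptic equation $\mathcal M(-Nx,c)$ has the Lyapunov function $|x|^2$. It therefore has a smooth positive invariant density $\rho$ with finite second moment. Let $\pi=\varepsilon\rho+(1-\varepsilon)\varphi$ as in Lemma 5.2. For a divergence-free field $j\in C_c^\infty$, define $A$ by
$$A\pi=-\varepsilon Nx\rho+\tfrac12(1-\varepsilon)\nabla\!\cdot(S\varphi)+j .$$
Then $A=-Nx$ outside a compact set, and $\pi$ solves the stationary Fokker–Planck equation. So this model is ergodic with invariant density $\pi$.

The optimal drift is the projection of $A$ on $\mathcal V$ for the inner product $\langle u,v\rangle_\pi=\pi(u^\top Gv)$. The field $j$ contributes the element $w_j\in\mathcal V$ with $\langle w_j,v\rangle_\pi=\int j^\top Gv\,dx$. This integral vanishes for all $j$ exactly when $v\in\mathcal V_0$. Hence we can add any element of $\mathcal V_0^\perp$ to the optimal drift.

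Let $\varphi$ be the density of $h\xi$, where $\xi$ is centered with identity covariance. Let $h\to0$ with $\varepsilon=h^3$. In the coordinates $(b,hB)$ of $v=b+Bx$, the inner product tends to the Euclidean one, and $\mathcal V_0$ tends to $\{v(0):v\in\mathcal V_0\}\oplus\mathcal N$. Orthogonal complements converge too. So every matrix $M\perp\mathcal N$ is a limit of linear parts $M_h$ of elements of $\mathcal V_0^\perp$. For fixed $h$, the matrices $B_0+kM_h$, $k\in\mathbb R$, are then all optimal drift matrices, where $B_0$ corresponds to $j=0$.

Suppose that $G$ is not a Hessian. Then some constant field lies outside $\mathcal V_0$, so we can choose $x_0$ with $x-x_0\notin\mathcal V_0$. Thus $I\notin\mathcal N$, and some symmetric $P\perp\mathcal N$ has positive trace. We add a rotation, as in [6]. In an orthonormal basis where $P$ has constant diagonal, add a skew-symmetric matrix to make it triangular. The result $M$ is orthogonal to $\mathcal N$ and has only positive eigenvalues.

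For small $h$ there is therefore a positive definite $H$ with $M_h^\top H+HM_h=I$. For large $k$, the function $U=1/(x^\top Hx)$ satisfies $\mathcal AU\le-U$ outside a large ellipsoid. Transience follows as in Lemma 2.6(2), and the real parts of the eigenvalues tend to infinity with $k$.

Suppose that $G$ is a Hessian. Then $B\in\mathcal N$ exactly when $G(x)B$ is symmetric for all $x$. If $\mathcal N$ contained every symmetric matrix, $G$ would be scalar, and a scalar Hessian is constant for $d\ge2$. So some symmetric $M\perp\mathcal N$ has a positive eigenvalue. For small $h$ and large $k$, the matrix $B_0+kM_h$ has an eigenvalue $\lambda$ with real part above $\max(K,0)$.

Finally let $c$ be bounded. A left eigenvector for $\lambda$ gives a non-constant complex affine function $y$ such that $e^{-\lambda t}y(Y_t)$ is an $L^2$-bounded martingale. If $y(Y_0)\ne0$, its limit is nonzero with positive probability, which proves transience. ∎
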